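# Sharp Worst-Case Accuracy Bounds for Classification Trees Trained on Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a classification tree for a binary target is trained on data with missing predictors and tested on complete data. Ding and Simonoff showed that the complete case method has large-sample relative accuracy at least $(1-P_M)/(1+P_M)$, where $P_M$ is the proportion of incomplete cases, provided that the partition does not change. They bounded probabilistic split only for 2×2 tables. We give large-sample bounds that allow the partition to change and the missingness to depend on both the target and the missing values. If each predictor is missing with conditional probability at most $\varepsilon$, then the tree with at most $L$ leaves that is best under the probabilistic split weights of C4.5 loses at most $(1+o(1))(\varepsilon/2)\log_2L$ in accuracy, as $L\to\infty$ and $\varepsilon\log_2L\to0$. No method can improve the constant $1/2$ uniformly in the number of predictors. For trees of bounded depth, again with any number of predictors, we find the minimax relative accuracy exactly. In terms of $P_M$ alone it is $\max\{1/2,\,1/(1+2P_M)\}$.

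**Keywords:** C4.5, Classification tree, Minimax, Not missing at random, Probabilistic split.

## 1 CLASSIFICATION TREES AND THE COST OF MISSING DATA

A classification tree sends each case to a leaf by examining one predictor at a time. When a training case lacks the predictor being examined, the algorithm must drop the case, fill in the value, or divide the case among the branches. If missingness depends on the target or on the missing value, each choice can distort the fitted rule, however large the sample. We ask how much accuracy on complete test data this distortion can cost, and which method makes the worst-case cost smallest.

The central quantitative result of Ding and Simonoff (2006, Theorems 2 and 3; see also 2010) is that the complete case method loses at most $P_M$ in accuracy and has relative accuracy at least

$$\frac{1-P_M}{1+P_M}. \tag{1}$$

The result assumes that the incomplete and the complete data lead to the same partition. It also says little when there are many predictors, since a small missing rate for each can make $P_M$ nearly one. For probabilistic split, their Theorem 4 gives relative accuracy at least $1/2$, for one binary predictor and under a conditional independence condition.

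We remove these restrictions and prove matching lower bounds. Our main result concerns predictors that are each missing with conditional probability at most $\varepsilon$. The cost is then governed by $\varepsilon$ times the *logarithm* of the number of leaves, even if no case is complete. When the tree is large and this product is small, probabilistic split attains the optimal leading constant. We also replace (1) with the best bound that any method can achieve.

Section 2 reviews earlier work and Section 3 gives the definitions. The results are in Section 4, followed by an example in Section 5 and discussion in Section 6. The Appendix contains the proofs.

## 2 PREVIOUS RESEARCH

Much of the later theory concerns incomplete test data. Josse et al. (2024) and Le Morvan et al. (2021) showed that imputation followed by a universally consistent learner can be Bayes consistent in that setting. Stempfle et al. (2025) studied trees that avoid relying on missing values. Catoire, Genuer and Proust-Lima (2026) explained why a prediction target that does not condition on the missingness pattern, such as ours, requires further assumptions. Sell, Berrett and Cannings (2024) obtained minimax rates for complete test data under conditions that keep the regression function identifiable. Kou, Wang and Meka (2026) studied independent erasures. Zakrisson (2023) observed that fractional weighting biases leaf estimates.

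Bounding the error when the mechanism is unidentified follows the approach of Manski (2007). Ma et al. (2024) did this for means and linear regression under contaminated mechanisms. Diakonikolas et al. (2025) did it for Gaussian linear regression with a deletion budget for each coordinate. Their budget is marginal, whereas ours is conditional on the case.

Two ideas below have direct antecedents. The upper bound in Theorem 3 counts only errors that can be verified from observed values, and then corrects for the chance that an error is concealed. This device is due to Michael (2007, 2010), and a similar one appears in Cour, Sapp and Taskar (2011). Applied to trees through a union bound, it gives a dependence on depth, which can be as large as $L-1$. The constant $1/2$ in Theorem 1 is related to the bound of Haussler, Kearns and Schapire (1994) on the mistakes of a randomized predictor by half an entropy. Their averaging argument does not apply directly here, because the C4.5 weights are themselves distorted by the missingness. We know of no earlier version of Theorem 1 or of the lower bound in Theorem 2.

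## 3 THE FRAMEWORK OF THE STUDY

Let $X=(X_1,\dots,X_d)$ be the predictors and $Y\in\{-1,1\}$ the target, which is always observed. Put $M_j=1$ if $X_j$ is missing from a training case and $M_j=0$ otherwise. The law of $M$ given $(X,Y)$ is the missing data generating process (MGP). Throughout, $\log$ has base 2 and $a_+=\max(a,0)$.

**Definition.** The MGP is *$(\varepsilon,\eta)$-bounded* if there is an event $E$ with $P(E)\le\eta$ such that

$$P(M_j=1,\,E^c\mid X,Y)\le\varepsilon\,P(E^c\mid X,Y)\qquad\text{for all } j.$$

The $M_j$ may depend on each other, on $Y$ and on the missing values. The case $\eta=0$ says simply that $P(M_j=1\mid X,Y)\le\varepsilon$. Every MGP is $(0,P_M)$-bounded: take $E$ to be the event that the case is incomplete. Thus the definition covers the setting of (1).

Each internal node of a tree divides the values of one predictor into two or more sets, and each leaf carries a class label. We write $\ell$ for both a leaf and its region, and $\ell(X)$ for the leaf containing $X$. The accuracy of a rule $g$ is $Acc(g)=P(g(X)=Y)$. Given a class $\mathcal T$ of trees that includes the constant rules, put

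$$A^*=\sup_{T\in\mathcal T}Acc(T),\qquad Loss(g)=A^*-Acc(g),\qquad RelAcc(g)=Acc(g)/A^*.$$

The benchmark $A^*$ is at least $1/2$, and at least the accuracy of any tree in $\mathcal T$ grown from complete data.

As in Ding and Simonoff (2006), we first assume that the law of the observed training data is known. Theorem 5 treats samples. We write as if optima over $\mathcal T$ are attained; otherwise near optima give the same bounds up to an arbitrarily small error.

**Probabilistic split** (Quinlan, 1993) gives each case weight $w=1$ at the root. Suppose that node $v$ splits on $X_j$, and that its child $u$ corresponds to the set $B_u$. Put

$$r_u=\frac{\mathbb E[w_v;\,M_j=0,\,X_j\in B_u]}{\mathbb E[w_v;\,M_j=0]},\qquad
w_u=\begin{cases}w_v\,1\{X_j\in B_u\}&\text{if }M_j=0,\\ w_v\,r_u&\text{if }M_j=1.\end{cases}$$

If the denominator is zero, any probability vector may be used for the $r_u$. The *weighted training accuracy* of a tree $T$ with leaf labels $y_\ell$ is

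$$W(T)=\sum_\ell \mathbb E[w_\ell;\,Y=y_\ell].$$

The weights do not depend on the labels. C4.5 labels each leaf by weighted majority, which maximizes $W$ for the given splits.

## 4 THE WORST-CASE EFFECTIVENESS OF MISSING DATA METHODS

### 4.1 Probabilistic split on general trees

**Theorem 1.** *Let the MGP be $(\varepsilon,\eta)$-bounded with $\varepsilon<1$, and suppose that*

$$\gamma=\frac{\varepsilon\,[(1+\varepsilon)\log L+2]}{2(1-\varepsilon)}<1 .$$

*Then any trees $T$ and $T'$ with at most $L$ leaves satisfy*

$$Acc(T')-Acc(T)\le 2\eta+\frac{\gamma+\big(W(T')-W(T)\big)_+}{1-\gamma}. \tag{2}$$

*In particular,*

$$Loss(T)\le2\eta+\frac{\gamma}{1-\gamma},\qquad RelAcc(T)\ge1-4\eta-\frac{2\gamma}{1-\gamma}$$

*in each of the following situations.*

*(a) $T$ is grown by any procedure, has at most $L$ leaves and is labelled by weighted majority, and $\mathcal T$ consists of all labellings of its partition.*

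*(b) $\mathcal T$ is any class of trees with at most $L$ leaves, and $T$ maximizes $W$ over $\mathcal T$.*

Part (a) is the counterpart of the fixed-partition setting of (1), and it covers greedily grown trees. Part (b) lets the partition change. Neither the depth nor the number of predictors enters the bound, and the method does not need to know $\varepsilon$ or $\eta$.

### 4.2 What no method can achieve

For an integer $k\ge1$, define

$$\kappa_k=(1-2\eta)_+\,(1-\varepsilon k)_+ .$$

**Theorem 2.** *Let $\varepsilon,\eta\in[0,1]$, $k\ge1$ and $K\ge2$. There are $K$ models with $kK$ binary predictors and $(\varepsilon,\eta)$-bounded MGPs that have the following properties.*

1. *In each model, some tree with depth $k$ and $2^k$ leaves has accuracy at least $1-\kappa_k/2-1/(2K)$.*
2. *Every method has expected accuracy at most $1/2+1/(2\sqrt K)$ in at least one of the models. The method may be randomized, need not produce a tree, and may use a sample of any size or the exact law of the observed data.*

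Taking $k=\lfloor\log L\rfloor$ and letting $K\to\infty$ gives the following consequence of Theorems 1 and 2.

**Corollary 1.** *Let $\mathcal T$ consist of all trees with at most $L\ge2$ leaves. Let $\Lambda$ be the smallest loss that a method can guarantee for all $d$ and all models with an $(\varepsilon,0)$-bounded MGP. If $\varepsilon<1$ and $\gamma<1$, then*

$$\tfrac12\min\{1,\varepsilon\lfloor\log L\rfloor\}\le\Lambda\le\frac{\gamma}{1-\gamma}.$$

*As $L\to\infty$ and $\varepsilon\log L\to0$, both bounds are $(1+o(1))(\varepsilon/2)\log L$, and the best guaranteed relative accuracy is $1-(1+o(1))\,\varepsilon\log L$. Maximizing $W$ attains both expressions.*

### 4.3 The exact bound for trees of limited depth

Let $c(T)$ be the probability that $T(X)\ne Y$ and that no predictor on the path of $X$ is missing. This can be computed from the observed data. For a class of trees of depth at most $D$, the *guarded method* finds a tree that minimizes $c$. It returns that tree if the minimum is below $\kappa_D/2$, and otherwise predicts the overall majority class.

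**Theorem 3.** *If the MGP is $(\varepsilon,\eta)$-bounded and the trees in $\mathcal T$ have depth at most $D\ge1$, then the guarded method satisfies*

$$Loss\le\frac{1-\kappa_D}{2},\qquad RelAcc\ge\frac1{2-\kappa_D}.$$

*When $\mathcal T$ contains all such trees, no method can improve either bound uniformly in $d$, for any $\varepsilon,\eta\in[0,1]$ and any $D\ge1$.*

For $\varepsilon=0$ the depth plays no role, and we may take $\eta=P_M$, which is observable. Hence, for every MGP and with no assumption on the partition,

$$RelAcc\ge\max\Big\{\frac12,\ \frac1{1+2P_M}\Big\}. \tag{3}$$

This is strictly larger than (1) for every $P_M>0$. No larger bound holds for all $d$ and all MGPs with missing rate at most $P_M$. At the other extreme, $\eta=0$, the exact minimax relative accuracy is $\max\{1/2,\,1/(1+\varepsilon D)\}$.

### 4.4 Other methods, and finite samples

In the next result, the separate class method codes a missing value as a number below the range of the predictor.

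**Theorem 4.** *Let $0<\varepsilon<1$, $0<\delta<1/2$, and let $\mathcal T$ consist of all trees with at most $L$ leaves, where $L\ge\lceil1/\varepsilon\rceil+1$. There is a model with an $(\varepsilon,0)$-bounded MGP and $A^*\ge1-\delta$ that has the following property. After complete case deletion, grand mode imputation or separate class coding, every tree in $\mathcal T$ that maximizes training accuracy has $Acc\le(1+\delta)/2$.*

With about $1/\varepsilon$ leaves, these three methods can therefore do hardly better than guessing. At that size, Theorem 1 bounds the loss of probabilistic split by $O(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.

**Theorem 5.** *Fix $d$ and $L$, and restrict attention to trees with at most $L$ leaves whose splits are into intervals. Compute the weights, $W$, $c$ and the majority class from $n$ independent training cases. Then the bounds on the loss in Theorems 1 and 3 hold up to an additive term that tends to zero almost surely.*

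## 5 A NUMERICAL EXAMPLE

Suppose that there are 500 predictors, each missing independently with probability 0.01, and that trees have at most 64 leaves. Then $P_M\approx0.993$, and (1) guarantees a relative accuracy of about 0.003.

Theorem 1 has $\gamma\approx0.0407$, so it guarantees a relative accuracy above 0.915. This guarantee remains valid for any number of predictors and any MGP whose conditional missing probabilities are at most 0.01. By Theorem 2, no method can guarantee more than $1/1.06\approx0.943$ over that family.

## 6 CONCLUSION AND OPEN QUESTIONS

In their simulations, Ding and Simonoff (2006) found that probabilistic split tends to do best when missingness depends on the target and the test set is complete. Theorems 1, 2 and 4 give a worst-case explanation. When no entry is very likely to be missing, probabilistic split is asymptotically minimax, while three common alternatives can fail on much smaller trees.

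The results have three limitations.

1. For a greedily grown tree, inequality (2) shows that missing data cost little beyond its shortfall in $W$. We do not bound that shortfall.
2. The minimax value is exact for a bound on depth, but only asymptotically exact for a bound on leaves. The lower bound uses many predictors, and better guarantees may hold for small $d$.
3. Probabilistic split is not minimax when only $P_M$ is controlled, because the term $2\eta$ in Theorem 1 cannot be reduced.

To verify the last point, take one binary predictor and $p<1/2$. Put mass $p$ on cases with $X=0$, $Y=-1$ and $X$ missing. Put a small mass $\tau$ on complete cases with $X=0$ and $Y=1$. Put the rest on complete cases with $X=1$ and $\mathbb E[Y\mid X=1]$ just below $p/(1-p)$. Weighted majority mislabels both leaves, and the loss approaches $2p$.

It would be useful to determine the exact minimax value for $L$ leaves, and to obtain comparable results for surrogate splits.

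## 7 APPENDIX: PROOFS OF THE THEOREMS

### Proof of Theorem 1: The accuracy of probabilistic split

The proof bounds the weight that cases fail to deliver to their own leaves. We need two lemmas.

**Lemma 1.** *Every probability vector $(r_i)$ satisfies $\sum_i r_i^2\,4^{1-r_i}\le1$.*

*Proof.* For two entries $(1\pm t)/2$ with $0\le t\le1$, the sum is

$$F(t)=(1+t^2)\cosh(at)-2t\sinh(at),\qquad a=\ln2 .$$

This is a power series in $t^2$. For $i\ge2$, the coefficient of $t^{2i}$ is

$$\frac{a^{2i}}{(2i)!}+\frac{a^{2i-2}}{(2i-2)!}\Big(1-\frac{2a}{2i-1}\Big)>0 .$$

Hence $F$ is a convex function of $t^2$. Since $F(0)=1$ and $F(1)=2\cdot\frac54-2\cdot\frac34=1$, we have $F\le1$.

In general, write the sum as $\sum_ir_i\varphi(r_i)$, where $\varphi(r)=r4^{1-r}$. The function $\varphi$ increases on $[0,1/2]$, and $\varphi(1/2)=1$. If every $r_i\le1/2$, the claim follows. If, say, $r_1>1/2$, then

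$$\sum_{i>1}r_i\varphi(r_i)\le(1-r_1)\varphi(1-r_1),$$

and the case of two entries applies. □

**Lemma 2.** *Let $(X,Y,M)$ have any distribution, let $T$ have at most $L$ leaves, and let $\varepsilon<1$. Suppose that an event $G$ of probability $m$ satisfies*

$$P(G,\,X\in\ell,\,M_j=1)\le\varepsilon\,P(G,\,X\in\ell)\quad\text{for all leaves }\ell\text{ and all }j. \tag{4}$$

*Then, with $0\log(1/0)=0$,*

$$\mathbb E[1-w_{\ell(X)};\,G]\le\frac{\varepsilon}{1-\varepsilon}\Big(\frac{1+\varepsilon}2\,m\log L+m\log\frac1m\Big).$$

*Proof.* We may assume that $m>0$. Let $\pi(\ell)$ be the set of nodes on the path to $\ell$, excluding the root. For $u\in\pi(\ell)$, let $M(u)$ be the missingness indicator of the predictor used at the parent of $u$. Put

$$\nu_\ell=P(G,\,X\in\ell),\qquad Q_\ell=\prod_{u\in\pi(\ell)}r_u,\qquad h_\ell=\sum_{u\in\pi(\ell)}(1-r_u).$$

If $u$ is a child of $v$, the definition of $r_u$ gives $\mathbb Ew_u=r_u\,\mathbb Ew_v$. Thus $\mathbb Ew_\ell=Q_\ell$. Also, with $0^0=1$,

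$$w_\ell=\prod_{u\in\pi(\ell)}r_u^{M(u)}\quad\text{on the event }\{X\in\ell\}. \tag{5}$$

*Step 1: the weight lost.* By (5), $1-w_\ell\le\sum_{u\in\pi(\ell)}M(u)(1-r_u)$ on $\{X\in\ell\}$. Condition (4) now gives

$$\mathbb E[1-w_{\ell(X)};\,G]\le\varepsilon\sum_\ell\nu_\ell h_\ell . \tag{6}$$

*Step 2: the distortion of the leaf weights.* Suppose that $\nu_\ell>0$. We first check, by induction down the path, that $r_u>0$ for all $u\in\pi(\ell)$. If the earlier proportions are positive, every case with $X\in\ell$ has positive weight at the parent of $u$. By (4), the event $\{X\in\ell,\,M(u)=0\}$ has probability at least $(1-\varepsilon)\nu_\ell>0$. Hence the numerator of $r_u$ is positive.

Now apply Jensen's inequality to (5). Using (4) and $\ln r_u\le0$,

$$\mathbb E[w_\ell\mid G,\,X\in\ell]\ge\exp\Big(\sum_{u\in\pi(\ell)}\mathbb E[M(u)\mid G,\,X\in\ell]\,\ln r_u\Big)\ge Q_\ell^{\,\varepsilon}.$$

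Therefore $Q_\ell=\mathbb Ew_\ell\ge\nu_\ell Q_\ell^{\,\varepsilon}$. Since $Q_\ell>0$, this gives

$$\nu_\ell\le Q_\ell^{\,1-\varepsilon}. \tag{7}$$

Inequality (7) is trivial when $\nu_\ell=0$.

*Step 3: summing over the leaves.* Put

$$z_\ell=Q_\ell^2\,4^{h_\ell}=\prod_{u\in\pi(\ell)}r_u^2\,4^{1-r_u}.$$

Applying Lemma 1 at each internal node, from the bottom up, gives $\sum_\ell z_\ell\le1$. By (7) and the concavity of $z^{(1-\varepsilon)/2}$,

$$\sum_\ell\nu_\ell\,2^{(1-\varepsilon)h_\ell}\le\sum_\ell z_\ell^{(1-\varepsilon)/2}\le L^{(1+\varepsilon)/2}.$$

Let $\bar h=\sum_\ell\nu_\ell h_\ell/m$. By Jensen's inequality the left side is at least $m\,2^{(1-\varepsilon)\bar h}$. Hence

$$(1-\varepsilon)\bar h\le\frac{1+\varepsilon}2\log L+\log\frac1m .$$

Substituting this in (6) proves the lemma. □

We now prove Theorem 1.

*Proof.* Let $G_1=E^c\cap\{T(X)\ne Y\}$ and $G_2=E^c\cap\{T'(X)=Y\}$, with probabilities $m_1$ and $m_2$. Because the MGP is $(\varepsilon,\eta)$-bounded, $G_1$ satisfies (4) for $T$ and $G_2$ satisfies (4) for $T'$. With $s=m_1+m_2$, we have

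$$Acc(T')-Acc(T)\le s-1+2\eta . \tag{8}$$

If $s<1$, then (2) follows. Suppose that $s\ge1$.

The leaf weights of each case are nonnegative and sum to one. Using primes for the weights and leaves of $T'$, we therefore have

$$1-W(T)\ge\mathbb E[w_{\ell(X)};\,G_1],\qquad W(T')\ge\mathbb E[w'_{\ell'(X)};\,G_2].$$

Concavity gives

$$m_1\log\frac1{m_1}+m_2\log\frac1{m_2}\le s\log\frac2s\le s .$$

Adding the two applications of Lemma 2 yields

$$1+W(T')-W(T)\ge s-\frac{\varepsilon}{1-\varepsilon}\Big(\frac{1+\varepsilon}2\log L+1\Big)s=(1-\gamma)s .$$

Together with (8), this proves (2).

In situations (a) and (b), $W(T')\le W(T)$ for every $T'\in\mathcal T$, which gives the bound on the loss. The bound on $RelAcc=1-Loss/A^*$ follows from $A^*\ge1/2$. □

### Proof of Theorem 2: Models that the observed data cannot distinguish

*Proof.* Put $b=\min\{1,\varepsilon k\}$ and $\theta=\min\{\eta,1/2\}$, so that $\kappa_k=(1-2\theta)(1-b)$. Divide the predictors, which take values $\pm1$, into $K$ blocks of size $k$. Let $\chi_h(X)$ be the product of the predictors in block $h$.

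In every model, $Y$ is uniform and is independent of the case type and the vector $S\in\{-1,1\}^K$ defined below. Given these, $X$ is uniform on the set where $\chi_h(X)=YS_h$ for all $h$. In model $i\in\{1,\dots,K\}$ there are three types of case.

* **Type I, with probability $1-2\theta$.** For each block $h$, independently draw a symbol $Z_h$ equal to $+1$, $-1$ or $?$, with probabilities $1/2$, $(1-b)/2$ and $b/2$. If $Z_h=\pm1$, set $S_h=Z_h$ and hide nothing in the block. If $Z_h={?}$, hide one predictor of the block, chosen uniformly and independently. In that event set $S_h=1$ if $h=i$, and $S_h=-1$ otherwise.
* **Type II, with probability $\theta$.** One uniformly chosen entry of $S$ is $-1$ and the others are $1$. Nothing is hidden.
* **Type III, with probability $\theta$.** Here $S_i=1$ and the other entries are $-1$. Every predictor is hidden.

*The MGP is $(\varepsilon,\eta)$-bounded.* Let $E$ be the event of Type III. For Type I, the conditional probability of $Z_h={?}$ given $(X,Y)$ depends only on $S_h$, and equals $0$, $b$ or $b/(1+b)$. Each predictor is thus hidden with conditional probability at most $b/k\le\varepsilon$. For Type II that probability is zero.

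*The observed data have the same law in all models.* For Types II and III this is immediate. For Type I, the law of the symbols does not involve $i$. When $Z_h={?}$, the $k-1$ visible predictors of the block are uniform whatever the value of $S_h$.

*Property 1.* The rule $\chi_i$ is a tree with depth $k$ and $2^k$ leaves, and it is correct exactly when $S_i=1$. Its accuracy in model $i$ is

$$(1-2\theta)\frac{1+b}2+\theta\Big(1-\frac1K\Big)+\theta=1-\frac{\kappa_k}2-\frac\theta K .$$

*Property 2.* Let $g(x)\in[-1,1]$ be the prediction of the method at $x$, averaged over the training data and any randomization. The function $g$ is the same in all models, and the expected accuracy is $(1+\mathbb E[Yg(X)])/2$.

Let $f(t)$ be the average of $g$ over the set where $(\chi_1,\dots,\chi_K)=t$. Then $\mathbb E[Yg(X)]=\mathbb E\psi(S)$, where

$$\psi(s)=\frac{f(s)-f(-s)}2 .$$

This function is odd and satisfies $|\psi|\le1$.

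Now average over $i$. The averaged law of $S$ for Type III is the law of $-S$ for Type II, so these two contributions cancel. For Type I, the vector $S$ has density $1+bs_i$ with respect to the uniform law. With $V$ uniform on $\{-1,1\}^K$, oddness gives $\mathbb E\psi(V)=0$. The average of $\mathbb E\psi(S)$ over the models is therefore

$$(1-2\theta)\,\frac bK\,\mathbb E\Big[\psi(V)\sum_iV_i\Big]\le\frac1K\,\mathbb E\Big|\sum_iV_i\Big|\le\frac1{\sqrt K}.$$

In at least one model, $\mathbb E\psi(S)$ is no larger than this average. □

### Proof of Theorem 3: The guarded method

*Proof.* Write $\kappa=\kappa_D$. Let $c^*$ be the minimum of $c$, and put $x=(\kappa/2-c^*)_+$. Since $c(T)\le1-Acc(T)$ for every tree,

$$A^*\le1-c^*\le1-\kappa/2+x . \tag{9}$$

We claim that the returned rule has accuracy at least $1/2+x$. If $x=0$, it is the majority class and the claim holds.

If $x>0$, then $\kappa>0$, so $\varepsilon D<1$ and $\eta<1/2$. The path of $X$ is determined by $X$ and involves at most $D$ predictors. A union bound conditional on $(X,Y)$ gives

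$$c(T)\ge(1-\varepsilon D)\,P(T(X)\ne Y,\,E^c)\ge(1-\varepsilon D)\big(1-Acc(T)-\eta\big). \tag{10}$$

For the minimizing tree, $c(T)=(1-\varepsilon D)(1/2-\eta)-x$. Hence $Acc(T)\ge1/2+x/(1-\varepsilon D)$, which proves the claim.

By (9), the loss is at most $(1-\kappa)/2$. Since the accuracy is at least $1/2$,

$$RelAcc\ge\frac{Acc}{Acc+(1-\kappa)/2}\ge\frac1{2-\kappa}.$$

For optimality, take $k=D$ in Theorem 2 and let $K\to\infty$. When $\varepsilon=0$, only Type III cases are incomplete, so those models have missing rate at most $\eta$. This also proves the optimality of (3). □

### Proof of Theorem 4: The failure of deletion, mode imputation and separate class

*Proof.* Put $q=\lceil1/\varepsilon\rceil$. Let $Y$ be uniform. Let $X_0=\xi Y$, where $\xi$ is an independent sign with $P(\xi=-1)=\delta$.

Let $U$ be independent of $(X_0,Y)$, with finitely many nonnegative integer values. Choose its law so that $P(U=0)=\delta^2$ and every other value is less likely. Set $X_1=\dots=X_q=U$.

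If $Y=-1$, hide nothing. If $Y=1$, hide one of $X_1,\dots,X_q$, chosen uniformly and independently. This MGP is $(\varepsilon,0)$-bounded, and the rule $X_0$ has accuracy $1-\delta$.

We first show that each of the three methods selects a tree $T$ with

$$P(T(X)=1,\,Y=-1)\le\delta^2/2 . \tag{11}$$

The complete cases are exactly those with $Y=-1$. The complete case method therefore attains zero training error, and the left side of (11) is zero.

The observed mode of each of $X_1,\dots,X_q$ is $0$, so the other two methods replace a missing value by a number that is at most $0$. Consider the tree that tests $X_1\le0,\dots,X_q\le0$ in turn, predicts $1$ at the first success, and otherwise predicts $-1$. It has $q+1$ leaves and training error $P(Y=-1,\,U=0)=\delta^2/2$. The selected tree does at least as well. Since cases with $Y=-1$ are unaltered, (11) follows.

For every $x$, we have $P(X=x,\,Y=1)\le\delta^{-1}P(X=x,\,Y=-1)$. By (11), $P(T(X)=1,\,Y=1)\le\delta/2$. Hence $Acc(T)\le1/2+\delta/2$. □

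### Proof of Theorem 5: Passing to samples

*Proof.* Let $P_n$ be the empirical law of $(X,Y,M,1_E)$. Consider the events

$$\{X\in R,\ Y=y,\ (M,1_E)\in\mathcal M\},$$

where $R$ is a product of intervals, $y=\pm1$ and $\mathcal M\subseteq\{0,1\}^{d+1}$. They form a class of finite VC dimension. Let $\delta_n$ be $1/n$ plus the supremum of $|P_n-P|$ over this class. Empirical probabilities converge uniformly over such a class (Vapnik and Chervonenkis, 1971), so $\delta_n\to0$ almost surely.

*Probabilistic split.* Take any two trees, and let $G$ be either of the events $G_1,G_2$ in the proof of Theorem 1. For each leaf $\ell$ of the corresponding tree,

$$P_n(G,\,X\in\ell,\,M_j=1)\le\varepsilon\,P_n(G,\,X\in\ell)+2\delta_n .$$

Remove from $G$ the leaves with $P_n(G,\,X\in\ell)<\sqrt{\delta_n}$. The remaining event satisfies (4) under $P_n$, with $\varepsilon+2\sqrt{\delta_n}$ in place of $\varepsilon$. Its empirical probability is at least $P(G)-L(\delta_n+\sqrt{\delta_n})$.

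Repeat the proof of Theorem 1 with these events, applying Lemma 2 to $P_n$. For all large $n$, and simultaneously for all pairs of trees, this gives (2) with the empirical $W$ and with $(\varepsilon,\eta)$ replaced by

$$\big(\varepsilon+2\sqrt{\delta_n},\ \ \eta+L(\delta_n+\sqrt{\delta_n})\big).$$

These parameters converge to $(\varepsilon,\eta)$.

*The guarded method.* The empirical version $c_n$ differs from $c$ by at most $L\delta_n$, uniformly over the trees. Put $x=(\kappa_D/2-\min c_n)_+$. As in (9),

$$A^*\le1-\kappa_D/2+x+L\delta_n .$$

If $x=0$, the empirical majority class has accuracy at least $1/2-\delta_n$. If $x>0$, then (10) shows that the selected tree has accuracy at least $1/2+x-L\delta_n/(1-\varepsilon D)$. In both cases the loss is at most $(1-\kappa_D)/2+O(\delta_n)$. □

## References

Catoire, P., Genuer, R., and Proust-Lima, C. (2026), "Prediction with Missing Data: Target Probabilities and Missingness Mechanisms," arXiv:2603.17599.

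Cour, T., Sapp, B., and Taskar, B. (2011), "Learning from Partial Labels," *Journal of Machine Learning Research*, 12, 1501–1536.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H., and Pittas, T. (2025), "Linear Regression under Missing or Corrupted Coordinates," arXiv:2509.19242.

Ding, Y., and Simonoff, J. S. (2006), "An Investigation of Missing Data Methods for Classification Trees," working paper, Stern School of Business, New York University.

Ding, Y., and Simonoff, J. S. (2010), "An Investigation of Missing Data Methods for Classification Trees Applied to Binary Response Data," *Journal of Machine Learning Research*, 11, 131–170.

Haussler, D., Kearns, M., and Schapire, R. E. (1994), "Bounds on the Sample Complexity of Bayesian Learning Using Information Theory and the VC Dimension," *Machine Learning*, 14, 83–113.

Josse, J., Chen, J. M., Prost, N., Scornet, E., and Varoquaux, G. (2024), "On the Consistency of Supervised Learning with Missing Values," arXiv:1902.06931.

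Kou, Y., Wang, Y., and Meka, R. (2026), "Learning with Erasures," arXiv:2612.39885.

Le Morvan, M., Josse, J., Scornet, E., and Varoquaux, G. (2021), "What's a Good Imputation to Predict with Missing Values?," *Advances in Neural Information Processing Systems*, 34.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024), "Estimation Beyond Missing (Completely) at Random," arXiv:2410.10704.

Manski, C. F. (2007), "Minimax-Regret Treatment Choice with Missing Outcome Data," *Journal of Econometrics*, 139, 105–115.

Michael, L. (2007), "Learning from Partial Observations," *Proceedings of the 20th International Joint Conference on Artificial Intelligence*.

Michael, L. (2010), "Partial Observability and Learnability," *Artificial Intelligence*, 174, 639–669.

Quinlan, J. R. (1993), *C4.5: Programs for Machine Learning*, Morgan Kaufmann.

Sell, T., Berrett, T. B., and Cannings, T. I. (2024), "Nonparametric Classification with Missing Data," *Annals of Statistics*, 52; arXiv:2305.11672.

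Stempfle, L., Matsson, A., Mwai, N., and Johansson, F. D. (2025), "Prediction Models That Learn to Avoid Missing Values," arXiv:2505.03393.

Vapnik, V. N., and Chervonenkis, A. Ya. (1971), "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, 16, 264–280.

Zakrisson, H. (2023), "Trinary Decision Trees for Handling Missing Data," arXiv:2309.03561.
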